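# The Steps of the Homotopy Method for $\ell_1$-Minimization with $\ell_\infty$-Constraints: A Local Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the individual iterations of the homotopy method $\ell_1$-Houdini on large Gaussian instances with $n$ variables and proportionally many constraints. Near any fixed value of the homotopy parameter, consecutive break points are of order $n^{-3/2}$ apart. After rescaling, any fixed number of consecutive steps converges to those of the parametric simplex method on an infinite random tableau with Poisson right-hand side and costs. This limit has no free parameters. It yields an explicit step size law, the product of a Rayleigh and an exponential variable.

We also show that changing the parameter by $\varepsilon$ moves the solution by an explicit constant times $\sqrt n\,\varepsilon^{2/3}$ whenever $n^{-3/2}\ll\varepsilon\le n^{-c}$. The lower end of this range is optimal.

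## 1 Introduction

Sparse solutions of underdetermined linear systems are commonly computed by Basis Pursuit [2]. If each equation only has to hold up to a tolerance, one obtains
$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{s.t.}\quad\|Ax-b\|_\infty\le\delta, \tag{P$_\delta$}$$
with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Brauer, Lorenz and Tillmann [1] compute a piecewise linear path of solutions $x(\delta)$ with their algorithm $\ell_1$-Houdini. Its $k$-th iteration performs a dual and a primal update and lowers the parameter from $\delta^{k-1}$ to $\delta^k=\delta^{k-1}-t^k$. They prove that every step $t^k$ is positive and that the method terminates. In experiments, they also see tangled paths and clusters of break points.

In this paper, we ask how large the steps are on a random instance, how they are arranged, and how far they carry the solution. Throughout, the entries $A_{ij}\sim N(0,1/n)$ and $b_i\sim N(0,1)$ are independent, and $m/n\to\alpha\in(0,1)$. The answers involve two explicit constants $\lambda$ and $F$, which depend on $\alpha$ and $\delta$.

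- *Consecutive steps.* Measure the parameter in units of $(\lambda Fn^{3/2})^{-1}$ and Euclidean distances in units of $(\lambda\sqrt n)^{-1}$. Then the iterations around $\delta$ have a joint limit law that depends on neither $\alpha$ nor $\delta$ (Theorem 3.3).
- *A single step.* In these units, a step has size $\sqrt{2\pi}\,\chi_2E$ and moves $x$ by $\sqrt{2\pi}\,E$. Here $\chi_2$ is a Rayleigh variable and $E$ is an independent exponential variable (Corollary 4.1).
- *Many steps.* Over a parameter range of $t\gg1$ units, $x$ moves by $(3\sqrt{\pi/2}\,t^2)^{1/3}$. The number $t$ may diverge arbitrarily slowly or as fast as $n^{3/2-c}$ (Theorem 3.5).

We discuss related work and fix notation below. Section 2 derives the exact law of an optimal pair. Section 3 reduces the homotopy to a smaller linear program and proves the two theorems. Section 4 computes the step size law, and Section 5 concludes. The standard Gaussian facts we use are listed in the appendix as (A1)–(A4).

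### 1.1 Related Work

#### 1.1.1 Parametric Simplex Method

Probabilistic analyses of parametric pivoting bound the expected number of pivots. See [3, 4] for the average case and [5, 6] for smoothed analysis. For the Lasso path, there are exponential examples [7] and polynomial smoothed bounds [8]. We are not aware of a limit law for the pivots themselves when both dimensions grow.

Modeling a linear program by a uniformly random subspace goes back to Vershik and Sporyshev [9]. Here, a weighted version of that model arises as a limit. Our infinite tableau is a known object, the matrix $t$-array of Dawid [10], which is a real analogue of Pickrell's measures [11].

#### 1.1.2 High-Dimensional Asymptotics

For a fixed parameter, Gaussian convex programs are described by a few scalar equations [12, 13]. For the Lasso, this description holds uniformly along the path [14]. Lemma 2.3(i) is a result of this known type. Such descriptions are too coarse to resolve a step, which changes a coordinate by about $1/n$.

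Franz and Parisi [15] identified the marginal stability of random linear programs by the replica method. Contact changes in a related model were followed numerically in [16]. The exponent $2/3$ parallels the cubic law for near-optimal solutions of Aldous and Percus [17]. Erratic paths of the Dantzig selector were reported in [18].

### 1.2 Notation

As in [1], $A^I_J$ is the submatrix with rows $I$ and columns $J$, and $\operatorname{Sign}$ is the subdifferential of $\|\cdot\|_1$. Unmarked norms are Euclidean or spectral, and $1_i$ is a coordinate vector. We write $g$ for a standard Gaussian variable or vector and $\chi_j$ for the norm of such a vector in $\mathbb R^j$.

*Weighting* a law by a function means multiplying by that function and renormalizing. The constants $c,C>0$ may depend on $\alpha$ and $\delta$ and may change from line to line. "W.h.p." means with probability tending to one.

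## 2 Optimal Pairs of a Random Instance

### 2.1 Optimality Conditions and Break Points

A pair $(x,y)$ is optimal for (P$_\delta$) if and only if
$$v:=-A^\top y\in\operatorname{Sign}(x),\qquad e:=Ax-b\in\delta\operatorname{Sign}(y).$$
The optimal value is $\max\{-b^\top y-\delta\|y\|_1:\|A^\top y\|_\infty\le1\}$. The dual update of [1] selects a dual solution of largest $\ell_1$-norm, and the primal update lowers $\delta$ for as long as this solution stays optimal. Hence the $\delta^k$ are exactly the kinks of the optimal value.

Fix $\delta>0$ and suppose $\|b\|_\infty>\delta$, which holds w.h.p. Put $\sigma=\operatorname{sign}(v)$ and $s=\operatorname{sign}(e)$. An optimal basis consists of sets $I,J$ of equal size $k\ge1$ with
$$A^I_Jx_J=b_I+\delta s_I,\qquad (A^I_J)^\top y_I=-\sigma_J,\qquad x_{J^c}=0,\quad y_{I^c}=0.$$
From here through Section 3, $k$ denotes this size. We call $\omega=(x_J,v_{J^c},y_I,e_{I^c})$ the *state*. Its *primal gaps* and *dual gaps* are, respectively,
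$$\sqrt{k/n}\,|x_j|\ \ (j\in J),\qquad\delta-|e_i|\ \ (i\notin I),$$
$$\sqrt{n/k}\,(1-|v_j|)\ \ (j\notin J),\qquad|y_i|\ \ (i\in I).$$

Consider any fixed choice of $(I,J,\sigma_J,s_I)$. Then $(x_J,e_{I^c})$ has a density given $A$, the vector $y_I\ne0$ is rotationally invariant, and $v_{J^c}$ has a density given $y$. So almost surely no gap vanishes, and the optimal pair is unique.

### 2.2 The Limiting Constants

For $a\ge0$, let
$$\Psi(a)=\mathbb P(|g|>a),\qquad h=-\Psi'/\Psi,\qquad\bar h(a)=h(a)-a,\qquad R(a)=1-a\bar h(a).$$
Conditionally on $|g|>a$, the variable $|g|-a$ has mean $\bar h(a)$ and second moment $R(a)$. Moreover, $h'=h\bar h=1-(R-\bar h^2)\in(0,1)$.

**Lemma 2.1.** *The system*
$$\Psi(u)=\alpha\Psi(w),\qquad R(u)R(w)=1-w^2/\delta^2 \tag{1}$$
*has exactly one solution $u,w\ge0$. It is positive and continuous in $\delta$.*

*Proof.* The first equation defines $u=u(w)>w$, with $0<u'=h(w)/h(u)<1$. Put $\varrho(w)=R(u)R(w)$. Since $-R'<\bar h$,
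$$-w\varrho'<w\bar h(w)R(u)+u\bar h(u)=1-\varrho.$$
Also $\varrho(0)<1$. Thus $(1-\varrho)/w^2$ decreases strictly from $\infty$ to $0$ and takes the value $\delta^{-2}$ exactly once. ∎

With this solution, set $\kappa=\Psi(u)$, $\varrho=R(u)R(w)$ and
$$q=\frac1u,\quad r=\frac\delta w,\quad\nu=\frac rq\sqrt{\kappa R(w)},\quad\mu=\frac\kappa\nu,\quad\ell_x=\nu q\,\bar h(u),\quad\ell_y=\mu r\,\bar h(w).$$
Since $\bar h^2<R$, we have $\ell_x^2<\kappa(r^2-1)$ and $\ell_y^2<\kappa q^2$. The two constants of the introduction are the positive numbers given by
$$\lambda=\sqrt\kappa\,\mu\,h(u)/q+\kappa h(w)/r, \tag{2}$$
$$F^2=\min_{a\in\mathbb R}\Big\{\Big(\kappa-\frac{\ell_y^2}{q^2}\Big)(1+a\delta\varrho)^2+\kappa\varrho a^2+\frac{\kappa(\ell_y-a\ell_x)^2}{\kappa-\ell_x^2/(r^2-1)}\Big\}. \tag{3}$$

### 2.3 The Exact Law

Given a state, put $\hat q^2=\|y\|^2/n$ and $\hat r^2=1+\|x\|^2/n$. Let $P$ be the projection onto $y^\perp$. For a matrix $G$ with independent $N(0,1/n)$ entries, define
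$$A_\omega=-\frac{yv^\top}{\|y\|^2}+\frac{Pe\,x^\top}{n\hat r^2}+PG\Big(\mathrm{Id}-\frac{xx^\top}{n\hat r^2}\Big)^{1/2}, \tag{4}$$
and let $\Delta(\omega)=\mathbb E\det((A_\omega)^I_J)^2$.

**Lemma 2.2.** *For each $(I,J,\sigma_J,s_I)$, the density of the state is*
$$f(\omega)=\frac{\Delta(\omega)\,e^{-Q/2}}{(2\pi)^{(m+n)/2}\hat q^{\,n}\hat r^{\,m-1}},\qquad Q=\frac{\|v\|^2}{\hat q^2}+\frac{\|Pe\|^2}{\hat r^2}+\frac{(\|x\|_1+\delta\|y\|_1)^2}{\|y\|^2}.$$
*Given the state, $A$ has the law of $A_\omega$ weighted by $\det((A_\omega)^I_J)^2$.*

*Proof.* The state is the zero of the affine map $\Xi(\omega)=(Ax-b-e,\ A^\top y+v)$ in the open set defined by the strict sign and size constraints. The Jacobian of $\Xi$ has absolute value $\det(A^I_J)^2$.

For fixed $\omega$, we have $A^\top y\sim N(0,\hat q^2\mathrm{Id})$. Given $A^\top y=-v$, the component of $Ax-b$ along $y$ is $N(-\|x\|_1/\|y\|,1)$. Its other $m-1$ components are independent $N(0,\hat r^2)$. Since $y^\top e=\delta\|y\|_1$, the density of $\Xi(\omega)$ at zero is $f/\Delta$. Gaussian regression shows that (4) is the law of $A$ given $\Xi(\omega)=0$. Now apply (A1). ∎

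To evaluate $\Delta$ for $k\ge2$, choose a unit vector $o\perp\sigma_J$ with $x_J\in\operatorname{span}(\sigma_J,o)$. Expand the determinant along the row direction $y$. On $\{\sigma_J,o\}^\perp$, the matrix (4) equals $PG$. Therefore
$$\Delta=\frac{k}{\|y\|^2}\,\frac{(k-2)!}{n^{k-2}}\,\Delta_0,\qquad\Delta_0=\frac{\|Pe_I\|^2(x_J^\top o)^2}{n^2\hat r^4}+\frac{k-1}{n}\Big(1-\frac{(x_J^\top o)^2}{n\hat r^2}\Big). \tag{5}$$
Here $(x_J^\top o)^2=\|x\|^2-\|x\|_1^2/k$, and $(k-1)/(n\hat r^2)\le\Delta_0\le1+\delta^2$. For $k=1$, we have $\Delta=\|y\|^{-2}$.

### 2.4 The Smallest Gaps

Let $\beta_1<\beta_2<\dots$ be the primal gaps multiplied by $n\lambda$. Let $\gamma_1<\gamma_2<\dots$ be the dual gaps multiplied by $n\nu\lambda$.

**Lemma 2.3.**

(i) *In probability, $(k/n,\hat q,\hat r,\|x\|_1/n,\|y\|_1/n)\to(\kappa,q,r,\ell_x,\ell_y)$.*

(ii) *The sequences $\beta$ and $\gamma$ converge in distribution to independent Poisson processes of rate one on $(0,\infty)$.*

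(iii) *Let $i_n\to\infty$ and $i_n'=o(n)$. Then $\beta_i/i\to1$ in probability, uniformly for $i_n\le i\le i_n'$, and w.h.p. $\beta_i\ge ci$ for all $i\ge i_n$. The same holds for $\gamma$.*

*Proof.* We compare $f$ with a product density. Define $\hat\mu,\hat\nu>0$ by
$$\hat\mu\hat\nu=k/n,\qquad\hat\mu\hat r^2-\hat\nu\hat q^2=\delta\|y\|_1/n,$$
and put $z=(v+\hat\mu x)/\hat q$ and $z'=(e+\hat\nu y)/\hat r$. Expanding the squares gives
$$Q=\|z\|^2+\|z'\|^2-2k+\frac{(n\hat\mu-\|x\|_1-\delta\|y\|_1)^2}{\|y\|^2}. \tag{6}$$

W.h.p., the singular values of $A$ lie in $[c,3]$ and $\|b\|\le2\sqrt n$. Then $1/3\le\|y\|\le C\sqrt n$, and comparison with the least-norm solution of $Ax=b$ gives $\|x\|_1\le Cn$. For such states, the four hatted parameters lie in $[n^{-C},n^C]$.

If these parameters are held fixed, the map $\omega\mapsto(z,z')$ is injective, also across different supports and signs. Its Jacobian is $\hat q^{-n}\hat r^{-m}(\hat\mu\hat\nu)^k$. By (5), (6) and Stirling's formula, $f(\omega)$ is at most $n^C$ times the pullback of the standard Gaussian density under this map.

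Now round the parameters to a grid of mesh $n^{-C'}$ and define $z,z'$ with the rounded values. For large $C'$, this changes the bound by at most a factor of two. Summing over the polynomially many grid points shows that, on the above event, the law of $(z,z')$ is at most a power of $n$ times the standard Gaussian law.

For Gaussian vectors, the following properties fail with superpolynomially small probability by Chernoff's bound. They therefore hold w.h.p. for $z$ and $z'$.

- All entries have modulus at most $\log n$.
- The empirical distribution functions of the moduli are within $n^{-1/4}$ of $1-\Psi$.
- Every interval of length at least $n^{-3/4}$ in a fixed bounded range contains the Gaussian expected number of moduli, up to a factor $1\pm n^{-1/10}$.

Put $\hat u=1/\hat q$ and $\hat w=\delta/\hat r\le\delta+o(1)$. By construction,
$$|x_j|=(\hat q/\hat\mu)(|z_j|-\hat u)_+,\qquad|y_i|=(\hat r/\hat\nu)(|z_i'|-\hat w)_+. \tag{7}$$
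Counting nonzero entries gives $k/n=\Psi(\hat u)+o(1)=\alpha\Psi(\hat w)+o(1)$. In particular, $k/n$ is bounded away from zero and $\hat u$ is bounded. Multiplying the squared norms in (7) gives $1-\hat r^{-2}=R(\hat u)R(\hat w)+o(1)$. Every limit point of $(\hat u,\hat w)$ thus solves (1). Lemma 2.1 and (7) now give (i), together with $\hat\mu\to\mu$ and $\hat\nu\to\nu$.

Each gap is a multiple of the distance from $|z_j|$ to $\hat u$ or from $|z_i'|$ to $\hat w$. The intensities of the moduli at these thresholds are asymptotically $n\kappa h(u)$ and $n\kappa h(w)$. Hence, uniformly for $n^{-2/3}\le a=o(1)$, there are $(1+o(1))n\lambda a$ primal gaps and $(1+o(1))n\nu\lambda a$ dual gaps below $a$. For every $a\ge n^{-2/3}$, both counts are at most $Cna$.

Finally, condition on the supports, the signs, the set of gaps below $n^{-2/3}$, and the values of all other gaps. By Lemma 2.2 and (5), $\log f$ is a function of
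$$\|x\|_1,\quad\|x\|^2,\quad\|y\|_1,\quad\|y\|^2,\quad\|v\|^2,\quad\|e\|^2,$$
with bounded partial derivatives in the range given by (i). Varying the $O(n^{1/3})$ small gaps changes these sums by $O(n^{-1/3})$. Up to $o(1)$ in total variation, the small gaps are therefore independent and uniform on $(0,n^{-2/3})$. This proves (ii) and the remaining range of (iii). ∎

## 3 The Homotopy Near a Fixed Parameter

We now condition on the state and consider states along which the limits in Lemma 2.3(i) and (iii) hold.

### 3.1 Restriction to the Smallest Gaps

Let $1\le M\le n^{1-c}$. The *layer* consists of the $2M$ indices carrying $\beta_1,\dots,\beta_M$ and $\gamma_1,\dots,\gamma_M$. We call the first $M$ of them *basic* and the others *nonbasic*. As vectors on the layer, $\beta$ is zero at nonbasic indices and $\gamma$ is zero at basic indices.

Let $J_1$ and $I_1$ be the column and row indices in the layer. Put $J_0=J\setminus J_1$, $I_0=I\setminus I_1$ and $I'=I\cup I_1$. Then $|I'|-|J_0|=M$. For $\delta'=\delta-\varepsilon$, the *restricted problem* is to minimize
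$$\sum_{j\in J_0}\sigma_jx'_j+\sum_{j\in J_1}|x'_j|$$
over $x'$ supported on $J_0\cup J_1$. Its constraints on $e'=Ax'-b$ are $e'_i=\delta's_i$ on $I_0$ and $|e'_i|\le\delta'$ on $I_1$.

Write an optimal pair of this problem as $(x',y')=(x+\xi,y+\eta)$, with $v'=-A^\top y'$. It solves (P$_{\delta'}$) if no gap outside the layer is used up. On the layer, introduce the variables
$$p_j=n\lambda\sqrt{k/n}\,\sigma_jx'_j,\qquad p^*_j=n\nu\lambda\sqrt{n/k}\,(1-\sigma_jv'_j)\qquad(j\in J_1),$$
$$p_i=n\lambda(\delta'-s_ie'_i),\qquad p^*_i=n\nu\lambda\,s_iy'_i\qquad(i\in I_1).$$
For small $\varepsilon$, optimality says that each pair $(p_l,p^*_l)$ is nonnegative and complementary, with one exception. One member may be negative if the other is at its upper bound, which is at least $cn$.

For a normalizing factor $F_n$ to be chosen below, let $D$ be the matrix with rows $I'$ and the $2M+1$ columns
$$\sqrt{n/k}\,\sigma_jA^{I'}_j\ \ (j\in J_1),\qquad s_i1_i\ \ (i\in I_1),\qquad s_{I'}/(F_n\sqrt n).$$
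We list the basic columns first. Put $t=\lambda F_nn^{3/2}\varepsilon$ and $d=(p-\beta,\,t)$. The remaining optimality conditions are
$$n\lambda A^{I'}_{J_0}\xi_{J_0}+Dd=0,\qquad(A^{I'}_{J_0})^\top\eta=0,\qquad d^*:=(p^*-\gamma,\,t^*)=n\nu\lambda D^\top\eta, \tag{8}$$
where the last coordinate defines $t^*$. Equivalently, $d\in L$ and $d^*\in L^\perp$ for
$$L=\{d:Dd\in\operatorname{range}A^{I'}_{J_0}\}.$$
Since $A^I_J$ is invertible, $d$ and $d^*$ determine $\xi$ and $\eta$.

In the next lemma, $o_M(1)$ denotes a term that tends to zero as $M\to\infty$, uniformly in $n$.

**Lemma 3.1.** *One can choose $F_n$, with $F_n\to F$ in probability, such that the following hold.*

(a) *We have $L=S^{-1}\ker[Z,Y]$, where w.h.p. $\|S-\mathrm{Id}\|\le C\sqrt{M/n}\log n$. Here $Z$ is $M\times M$, $Y$ is $M\times(M+1)$, and $[Z,Y]$ has the standard Gaussian law weighted by $\det(Z)^2$.*

(b) *Let $d\in L$ and $d^*\in L^\perp$ be chosen as functions of $(L,F_n)$. Then*
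$$\lambda\sqrt n\,\|\xi\|=(1+o_{\mathbb P}(1))\,\|d\|/\chi_{M+3}.$$
*Moreover, $\sqrt n\,\|\eta\|\le C\|d^*\|/\sqrt M$ with probability $1-o(1)-o_M(1)$.*

(c) *Let $0<\rho\le M$. The probability that $\|d\|,\|d^*\|\le\rho\sqrt M$ while some gap outside the layer is used up is at most*
$$o(1)+o_M(1)+C\sum_{i>M}\big(e^{-c\beta_i^2/\rho^2}+e^{-c\gamma_i^2/\rho^2}\big).$$

*Proof.* *Elimination.* Let $B=PA^{I'}$, with $P$ acting on $\mathbb R^{I'}$. Choose an orthonormal basis $o_1,o_2,U$ of $\mathbb R^{J_0}$ such that $o_1=\sigma_{J_0}/\sqrt{|J_0|}$ and $x_{J_0}\in\operatorname{span}(o_1,o_2)$. Write
$$n\lambda\xi_{J_0}=\zeta_1o_1+\zeta_2o_2+U\zeta.$$
The $y$-component of the first equation in (8) gives $\zeta_1=y^\top Dd/\sqrt{|J_0|}$. The other components give
$$\zeta_2Bo_2+BU\zeta+D'd=0,\qquad D':=PD+Bo_1\,y^\top D/\sqrt{|J_0|}. \tag{9}$$

Let $\Pi$ project onto $\{y,Bo_2\}^\perp\subset\mathbb R^{I'}$, a space of dimension $N=|I'|-2$. Put $H=\Pi BU$ and $\hat D=\Pi D'$. Then $d\in L$ if and only if $H\zeta+\hat Dd=0$ is solvable. Under the unweighted law (4), $BU$ is independent of $B$ on $U^\perp$. So, given all other data, $H$ is an $N\times(N-M)$ matrix with independent $N(0,1/n)$ entries.

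*The columns of $\hat D$.* We first work under the unweighted law. Choose $F_n$ so that the last column of $\hat D$ has length one, that is,
$$nF_n^2=\min\{\|Ps_{I'}+B\phi\|^2:\ \phi\in\operatorname{span}(o_1,o_2),\ \sigma^\top\phi=\|y\|_1\}.$$
Write $\phi=ax_{J_0}+\phi'$ with $\phi'\perp x$. By (4), the vector $Ps_{I'}+B\phi$ then has three asymptotically orthogonal parts: its mean, the noise in $aBx$, and $B\phi'$. Their squared norms divided by $n$ converge to the three terms of (3). Hence $F_n\to F$, and any fixed deviation has probability $e^{-cn}$.

Put $\epsilon_n=\sqrt{M/n}\log n$. By (A2), the following statements hold outside an event of probability $e^{-cM\log^2n}$.

- The $2M$ vectors $\sqrt{n/k}\,G^{I'}_j$ $(j\in J_1)$ and $1_i$ $(i\in I_1)$ are orthonormal up to $O(\epsilon_n)$ in spectral norm. Their cross Gram matrix is a multiple of the Gaussian block $G^{I_1}_{J_1}$.
- Each of $y/\|y\|$, $s_{I'}/\sqrt n$, $Bo_1$ and $Bo_2$ has a projection of norm $O(\epsilon_n)$ onto the span of these vectors.
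- We have $\|B\|\le C$ and $\|Bo_2\|\ge c$.

For the second statement, note that $|x_j|,|y_i|\le1$ on the layer and $|e_i|\le\delta$. Up to an error $O(\epsilon_n)$, the vectors $Bo_1,Bo_2$ are thus independent of $G_{J_1}$. Their entries have means $O(n^{-1/2})$, and their covariances are at most $\mathrm{Id}/n$.

The same entry bounds and $|v_j|\le1$ give $\|A^{I'}_{J_1}-G^{I'}_{J_1}\|=O(\epsilon_n)$, and $|y^\top D_l|\le C$ for each layer index $l$. Consequently,
$$\|\hat D^\top\hat D-\mathrm{Id}\|=O(\epsilon_n).$$
Orthonormalize first the block of basic columns $\hat D_{\rm b}$ and then the remaining block, using symmetric square roots. This gives $\hat D=OS$, where $O$ has orthonormal columns, $\|S-\mathrm{Id}\|=O(\epsilon_n)$, and the first $M$ columns $O_{\rm b}$ span the same space as $\hat D_{\rm b}$.

*The weight.* The elimination shows that $\det(A^I_J)^2$ is a constant multiple of
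$$\Theta\cdot\det[H,O_{\rm b}]^2,\qquad\Theta=\|Bo_2\|^2\det(\hat D_{\rm b}^\top\hat D_{\rm b}).$$
The second factor has constant expectation with respect to $H$, so the other data are weighted by $\Theta$ alone. The estimates above give $\mathbb E\Theta\ge e^{-CM}$. The bound $\Theta\le(C+C\|G\|)^{2M+2}$ gives $\mathbb E\Theta^2\le e^{CM}$. By Cauchy–Schwarz, the exceptional events remain negligible after weighting.

If the columns of an $N\times M$ matrix $\Gamma$ span $\ker H^\top$, then
$$\det[H,O_{\rm b}]^2=\det(H^\top H)\cdot\frac{\det(\Gamma^\top O_{\rm b})^2}{\det(\Gamma^\top\Gamma)}.$$
The range of a Gaussian matrix is independent of its Gram matrix. After weighting, $nH^\top H$ is therefore Wishart with $N+2$ degrees of freedom. Independently, $\ker H^\top$ is spanned by a standard Gaussian $\Gamma$ weighted by $\det(\Gamma^\top O_{\rm b})^2$. Setting $[Z,Y]=\Gamma^\top O$ proves (a).

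*Norms.* Given its range, $H$ is invariant under rotations of that range. Thus (A3) gives
$$\|\zeta\|=\sqrt n\,\|\hat Dd\|/\chi_{M+3}.$$
Both $\zeta_1$ and $n\lambda\|\xi_{J_1}\|$ are $O(\|d\|)$. The Gaussian row $(Bo_2)^\top BU$ affects neither $\zeta$ nor the weight, so (9) gives $\zeta_2=O_{\mathbb P}(\|d\|+\|\zeta\|/\sqrt n)$. These terms are all $o_{\mathbb P}(\|\zeta\|)$, which proves the first part of (b).

The solutions of the second equation in (8) are
$$\eta=\Gamma\psi+y\,(Bo_1)^\top\Gamma\psi/\sqrt{|J_0|},\qquad\psi\in\mathbb R^M.$$
They satisfy $\|\eta\|\le C\sqrt n\|\psi\|$ w.h.p., and $d^*=n\nu\lambda S^\top[Z,Y]^\top\psi$. By (A3), for an unweighted $Z$,
$$\mathbb E\det(Z)^4/(\mathbb E\det(Z)^2)^2=(M+1)(M+2)/2. \tag{10}$$
Hence (A2) and Cauchy–Schwarz show that the least singular value of $[Z,Y]$ exceeds $\sqrt M/4$ with probability $1-o_M(1)$. This completes (b).

*Gaps outside the layer.* By (b), we may assume that $\|\xi\|,\|\eta\|\le a\sqrt n$ and $|\varepsilon|\le a$, where $a=C\rho/n\to0$.

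Rotations of the columns $J_0$ that fix $x_{J_0}$ and $\sigma_{J_0}$ preserve the conditional law of $A$, as well as $L$ and $F_n$. The part of $\xi_{J_0}$ orthogonal to these two vectors therefore has a uniformly distributed direction. The remaining part has entries at most $Ca(1+|x_j|)$, because $\ell_x^2<\kappa(r^2-1)$ keeps the two vectors at a positive angle. Rotating the rows $I_0$ gives the same conclusions for $\eta_{I_0}$.

By (4), the rows of $A$ outside $I'$ and the columns outside $J\cup J_1$ are independent of $(\xi,\eta)$. The corresponding changes of $e_i$ and $v_j$ are conditionally Gaussian, with mean and standard deviation $O(a)$. In all four cases, a gap of size $z$ is used up with probability at most $Ce^{-cz^2/a^2}$. A union bound proves (c). ∎

### 3.2 The Limiting Homotopy

The kernel of $[Z,Y]$ is the graph of $T=-Z^{-1}Y$. If $Y$ has $M'$ columns, integrating out $Z$ shows that $T$ has density proportional to
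$$\det(\mathrm{Id}+TT^\top)^{-(M+M'+2)/2}. \tag{11}$$
These laws are consistent under deletion of columns. Since (11) is symmetric under transposition, they are also consistent under deletion of rows. They therefore define an infinite array $(T_{ij})_{i\ge1,\,j\ge0}$.

This array is invariant under permutations and sign changes of its rows and columns. Each column $T_j$ has the law of $(g_i/\chi_3)_{i\ge1}$ with independent $g_i$ and $\chi_3$. In particular, $\mathbb ET_{ij}^2=1$.

Take Poisson processes $\beta,\gamma$ of rate one, independent of each other and of $T$, and consider
$$\min_{z\ge0}\ \sum_{j\ge1}\gamma_jz_j\quad\text{s.t.}\quad p:=\beta+tT_0+\sum_{j\ge1}z_jT_j\ge0. \tag{12}$$
Start from $z=0$ at $t=0$ and run the parametric simplex method. That is, move $t$ until a basic variable vanishes, perform the dual ratio test, pivot, and repeat.

**Lemma 3.2.** *Almost surely, this procedure defines infinitely many pivots in each direction, without ties. For every $K$, the first $K$ pivots agree with those of (12) truncated to $i,j\le M$, once $M$ is large enough.*

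*Proof.* Since $\mathbb E\sum_iT_{ij}^2/i^2<\infty$, we have $T_{ij}=o(\beta_i)$ for each $j$. Likewise, $T_{ij}=o(\gamma_j)$ for each $i$. After finitely many pivots, only finitely many variables can therefore block a primal or dual move of bounded length.

Fix any of the countably many bases that involve only a finite corner of $T$. The velocities of the variables outside that corner are almost surely nonzero and have independent fair signs. So some variable does block the move.

Given $T$, the basic values and reduced costs in any truncation containing that corner are invertible affine images of $\beta$ and $\gamma$. Hence ties have probability zero. Induction on the number of pivots completes the proof. ∎

Let $\dots<\tau_{-1}<0<\tau_1<\dots$ be the pivot times, and put $\tau_0=0$. A difference $p(\tau_i)-p(\tau_j)$ is a finite combination of columns of $T$. By exchangeability of the rows, the limit
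$$\mathsf d_{ij}^2=\lim_{M\to\infty}\frac1M\sum_{l\le M}\big(p_l(\tau_i)-p_l(\tau_j)\big)^2$$
exists almost surely.

**Theorem 3.3.** *Fix $\alpha\in(0,1)$ and $\delta>0$, and put*
$$x_n(t)=x\big(\delta-t/(\lambda Fn^{3/2})\big).$$
*Let $\dots<\tau^n_{-1}<0<\tau^n_1<\dots$ be the values of $t$ at the iterates of $\ell_1$-Houdini, and put $\tau^n_0=0$. For every $K$, jointly for $|i|,|j|\le K$,*
$$\tau^n_j\to\tau_j,\qquad\lambda\sqrt n\,\|x_n(\tau^n_i)-x_n(\tau^n_j)\|\to\mathsf d_{ij}$$
*in distribution.*

*Proof.* Fix $M$ and let $n\to\infty$. By Lemma 2.3(ii) and Lemma 3.1(a), the data $(\beta,\gamma,L)$ of the restricted problem converge jointly to those of the $M$-th truncation of (12). The upper bounds of order $n$ become irrelevant.

By Lemma 3.2, with probability $1-o_M(1)$ this truncation has the same first $K$ pivots in each direction as (12). As there are no ties, these pivots and their primal and dual values depend continuously on the data.

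At the resulting finitely many vertices, $\|d\|/\sqrt M$ and $\|d^*\|/\sqrt M$ have finite limits as $M\to\infty$, by exchangeability. Choose $\rho$ so that they are below $\rho$ with probability close to one. Lemma 3.1(c) and Lemma 2.3(iii) show that, for large $M$, all gaps outside the layer stay positive at these vertices with probability close to one. By convexity, they stay positive in between.

On this event, the restricted path is the true path. Its dual solution is unique inside each segment and changes at each pivot. So the pivots are kinks of the optimal value, and hence iterates of the algorithm.

Finally, apply Lemma 3.1(b) to the differences of the vertices. Since $\chi_{M+3}/\sqrt M\to1$ and $F_n\to F$, letting $M\to\infty$ after $n\to\infty$ proves the claim. ∎

### 3.3 Many Steps

To follow a growing number of steps, we estimate the solution of the restricted problem directly. Let $\rho_0\to\infty$ with $\rho_0\le Cn^{1-c_0}$ for some $c_0\in(0,1)$, and take $M=\lfloor\rho_0^{1+c_0/4}\rfloor$. Then
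$$\rho_0\ll M\ll\rho_0^2,\qquad\sqrt{M/n}\,\log n=o(\rho_0/M). \tag{13}$$
For $d=(p-\beta,t)$ and $d^*=(p^*-\gamma,t^*)$, define
$$V(d)=\sum_l\big(\gamma_l(p_l)_++M(p_l)_-\big),\qquad V^*(d^*)=\sum_l\big(\beta_l(p^*_l)_++M(p^*_l)_-\big).$$
Both functions are convex, nonnegative and zero at the origin.

For an optimal pair, $d^\top d^*=0$ reads $tt^*=\sum_l(\gamma_lp_l+\beta_lp^*_l-p_lp^*_l)$. A negative $p_l$ or $p_l^*$ has a partner of size at least $cn\gg M$. Therefore
$$V(d)+V^*(d^*)\le t\,t^*. \tag{14}$$
The next lemma provides matching lower bounds. Put
$$\rho(d)=\|d\|/\sqrt M,\qquad a(d)=\tfrac16\sqrt{2/\pi}\,\rho(d)^3.$$

**Lemma 3.4.** *Fix $\theta,\iota>0$. W.h.p., every $d\in L$ with $\rho(d)\le4\rho_0$ and last coordinate $t$ satisfies*
$$V(d)/\theta\ge t^2/2+(1-\theta)a(d)-\iota\rho_0^3. \tag{15}$$
*The same holds for $V^*$ on $L^\perp$.*

*Proof.* The claim is trivial if $\rho(d)\le1$, because then $t^2\le M=o(\rho_0^3)$. Otherwise, shrink $d$ until $\rho(d)\in M^{-3}\mathbb Z$. This does not increase $V$ and changes the right-hand side by $o(1)$. It suffices to treat polynomially many values $\rho=\rho(d)$.

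Fix such a $\rho$, and let $\mathcal K$ be the set of vectors of norm $\rho\sqrt M$ that violate (15). We bound its Gaussian width by a separable relaxation, as in [12]. Maximizing coordinate by coordinate shows that
$$\sum_l\big(\rho g_ld_l-\tfrac12d_l^2\big)-V(d)/\theta$$
is at most
$$\tfrac12\sum_{l\text{ basic}}\big(\rho^2g_l^2-(-\rho g_l-\beta_l)_+^2\big)+\tfrac12\sum_{l\text{ nonbasic}}(\rho g_l-\gamma_l/\theta)_+^2+\tfrac12\sum_l(-\rho g_l-M/\theta)_+^2.$$
The last sum has expectation $o(1)$. For the first two sums, use Lemma 2.3(iii) and
$$\tfrac12\int_0^\infty\mathbb E(\rho g-z)_+^2\,dz=\tfrac16\rho^3\,\mathbb Eg_+^3=a(d).$$
The whole bound thus has expectation $\rho^2M/2+(\theta-1)a(d)+o(\rho_0^3)$, uniformly in $\rho$.

On $\mathcal K$, we have $\sum_ld_l^2=\rho^2M-t^2$. The last coordinate contributes at most $\rho^2\sqrt M=o(\rho_0^3)$ to $\rho\,\mathbb E\sup_{\mathcal K}g^\top d$. The violation of (15) therefore gives
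$$\rho\,\mathbb E\sup_{d\in\mathcal K}g^\top d\le\rho^2M-\iota\rho_0^3/2.$$
After normalization to the unit sphere, $\mathcal K$ has width at most $\sqrt M-\iota\rho_0/(32\sqrt M)$.

The set $L\cap\mathcal K$ can be nonempty only if $\ker[Z,Y]$ meets the $O(\|S-\mathrm{Id}\|)$-neighborhood of this normalized set. By (13) and Lemma 3.1(a), passing to that neighborhood increases the width by $o(\rho_0/\sqrt M)$.

Without the weight, $\ker[Z,Y]$ is uniform of codimension $M$. By (A4), it meets the neighborhood with probability at most $\exp(-c\iota^2\rho_0^2/M)$. This is superpolynomially small in $M$, so it absorbs both the weight, by (10), and the union over $\rho$.

For $L^\perp$, exchange basic and nonbasic indices and use the row space of $[Z,Y]$, which has codimension $M+1$. ∎

**Theorem 3.5.** *Fix $\alpha\in(0,1)$, $\delta>0$ and $c>0$. If $n^{3/2}\varepsilon_n\to\infty$ and $\varepsilon_n\le n^{-c}$, then*
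$$\frac{\|x(\delta-\varepsilon_n)-x(\delta)\|}{\sqrt n\,\varepsilon_n^{2/3}}\longrightarrow\Big(3\sqrt{\frac\pi2}\,\frac{F^2}{\lambda}\Big)^{1/3}$$
*in probability.*

*Proof.* Choose $\rho_0=(\lambda Fn^{3/2}\varepsilon_n)^{2/3}$, and let $t=\lambda F_nn^{3/2}\varepsilon_n$, so that $t^2\sim\rho_0^3$. We use Lemma 3.4 for finitely many values of $\theta$, with $\iota\to0$ sufficiently slowly.

First, every optimal pair of the restricted problem at a time in $[0,t]$ satisfies $\rho(d),\rho(d^*)\le4\rho_0$. Otherwise, shrink both vectors by a common factor until the larger of these numbers equals $4\rho_0$. By convexity, (14), and (15) with $\theta=1/2$, the shrunken vectors satisfy
$$t|t^*|\ge V+V^*\ge\tfrac14(t^*)^2+\tfrac14\big(a(d)+a(d^*)\big)-o(t^2).$$
It follows that $a(d)+a(d^*)\le(4+o(1))t^2$. This is impossible, since $4^3\sqrt{2/\pi}/6>8$.

In particular, the restricted problem stays feasible up to time $t$. Indeed, at an endpoint of its feasibility interval, Farkas' lemma would make the set of optimal dual solutions unbounded. It also stays bounded, because $y$ remains dual feasible.

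Now take an optimal pair at time $t$. Inequality (14) and the dual version of (15) with $\theta=1$ give
$$V(d)\le tt^*-\tfrac12(t^*)^2+o(t^2)\le\tfrac12t^2+o(t^2).$$
Comparison with (15) yields
$$(1-\theta)\big(\theta a(d)-t^2/2\big)\le o(t^2).$$
Taking $\theta$ slightly below and slightly above one, we obtain $a(d)/t^2\to1/2$. Equivalently, $\rho(d)^3\sim3\sqrt{\pi/2}\,t^2$.

By Lemma 3.1(c) and Lemma 2.3(iii), the probability that a gap outside the layer is used up is at most
$$o(1)+C\sum_{i>M}e^{-ci^2/\rho_0^2}=o(1).$$
So w.h.p. $x+\xi=x(\delta-\varepsilon_n)$. Lemma 3.1(b) gives $\lambda\sqrt n\,\|\xi\|\sim\rho(d)$, which is the assertion. ∎

## 4 Applications and Examples

The segment of the limiting path that contains $t=0$ can be computed explicitly. Write $T_{i0}=g_i/\chi_3$. Given $\chi_3$, the times $-\beta_i/T_{i0}$ at which the initial slacks vanish form a Poisson process on $\mathbb R$. Its rate is $\mathbb Eg_+/\chi_3=1/(\sqrt{2\pi}\chi_3)$. Hence, with independent standard exponential variables $E_1,E_2$,
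$$\tau_1=\sqrt{2\pi}\,\chi_3E_1,\qquad\tau_{-1}=-\sqrt{2\pi}\,\chi_3E_2,\qquad\mathsf d_{-1,1}=\sqrt{2\pi}\,(E_1+E_2). \tag{16}$$

On this segment, the path moves at speed $1/\chi_3$. If $n^{3/2}\varepsilon_n\to0$, the ratio in Theorem 3.5 therefore tends to zero. This shows that the threshold $n^{-3/2}$ is optimal.

A fixed parameter is more likely to fall into a long step than into a short one. The next result removes this bias. Let $k$ again count iterations, and put
$$S_k=(\lambda F)(\delta^k)\,n^{3/2}\,t^k,\qquad L_k=\lambda(\delta^k)\sqrt n\,\|x^k-x^{k-1}\|.$$

**Corollary 4.1.** *Let $\mathcal I\subset(0,\infty)$ be a compact interval. Let $\varphi(s,l)$ be bounded and continuous, and zero for $s\le s_0$, where $s_0>0$. Then*
$$n^{-3/2}\,\mathbb E\sum_{k:\,\delta^k\in\mathcal I}\varphi(S_k,L_k)\longrightarrow\Big(\frac1\pi\int_{\mathcal I}\lambda F\,d\delta\Big)\,\mathbb E\,\varphi\big(\sqrt{2\pi}\,\chi_2E,\ \sqrt{2\pi}\,E\big),$$
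*where $E$ is standard exponential and independent of $\chi_2$.*

*Proof.* Let $k(\delta)$ be the step containing $\delta$. Up to $O(n^{-3/2})$ from the ends of $\mathcal I$, the normalized sum equals
$$\int_{\mathcal I}(\lambda F)(\delta^{k(\delta)})\,\frac{\varphi(S_{k(\delta)},L_{k(\delta)})}{S_{k(\delta)}}\,d\delta,$$
where the integrand is set to zero unless $\delta^{k(\delta)}\in\mathcal I$. The integrand is bounded, and Theorem 3.3 and (16) give its limit law for each $\delta$.

Dividing the density of $\chi_3$ by its argument gives $\sqrt{2/\pi}$ times the density of $\chi_2$. Doing the same for $E_1+E_2$ gives the density of $E$. Since $\sqrt{2/\pi}/\sqrt{2\pi}=1/\pi$, dominated convergence proves the claim. ∎

Normalized to mean one, the limiting step size is $\sqrt{2/\pi}\,\chi_2E$. Its density at zero is $\pi/2$, and its variance is $8/\pi-1\approx1.55$. For Poisson break points, both numbers would equal one. So very short steps and very long steps are both more frequent than in a Poisson process, in line with the clustering noticed in [1]. The distance traveled in one step, on the other hand, is exactly exponential in the limit. The extra variability comes from the random speed of the path.

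For example, take $\alpha=1/2$ and $w=1$ in (1). Then $\delta\approx1.10$, $\lambda\approx0.61$ and $F\approx0.36$. The steps counted in Corollary 4.1 occur there at a rate of about $0.070\,n^{3/2}$ per unit of $\delta$, in the limit $s_0\to0$.

## 5 Extensions and Conclusion

On Gaussian data, $\ell_1$-Houdini behaves locally like the single parametric program (12). The aspect ratio and the tolerance only determine the units. The solution moves linearly below the scale $n^{-3/2}$, and it follows a deterministic two-thirds law immediately above that scale.

Letting $s_0\to0$ in Corollary 4.1 shows that the expected number of iterations in $\mathcal I$ is at least
$$(1-o(1))\,\frac{n^{3/2}}\pi\int_{\mathcal I}\lambda F\,d\delta.$$
We do not claim the matching upper bound, which would require counting steps of size $o(n^{-3/2})$.

The elimination in Lemma 3.1 uses little that is specific to (P$_\delta$). We therefore expect (12) to appear also for $b=A\bar x+\text{noise}$, for other entry distributions, and for the Dantzig selector. These cases need a substitute for Lemma 2.2 and are not covered here.

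## Appendix: Gaussian Facts

**(A1) Kac–Rice formula** [19, Chapter 6]. Let $\Xi$ be a Gaussian random affine map from an open set $\Omega\subset\mathbb R^N$ to $\mathbb R^N$, with almost surely invertible derivative. Suppose that each $\Xi(\omega)$ has a density $f_\omega$. For nonnegative functions $\Phi$ of $\omega$ and the underlying Gaussian data,
$$\mathbb E\sum_{\Xi(\omega)=0}\Phi=\int_\Omega\mathbb E\big[\Phi\,|\det D\Xi|\ \big|\ \Xi(\omega)=0\big]f_\omega(0)\,d\omega.$$

**(A2) Singular values** [20]. For $p\le N$, all singular values of a standard Gaussian $N\times p$ matrix lie within $\sqrt p+z$ of $\sqrt N$, with probability at least $1-2e^{-z^2/2}$.

**(A3) Wishart matrices** [21, Chapter 3]. Let $W$ be a standard $p\times p$ Wishart matrix with $N\ge p$ degrees of freedom. Then $\det W$ is a product of independent variables $\chi_N^2,\dots,\chi^2_{N-p+1}$, and $1/(W^{-1})_{11}\sim\chi^2_{N-p+1}$. Weighting by $\det W$ replaces $N$ by $N+2$.

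**(A4) Escape through a mesh** [22]. Let $\mathcal K$ be a subset of the unit sphere whose width $\mathbb E\sup_{d\in\mathcal K}g^\top d$ is at most $\sqrt N-1-z$, where $z\ge0$. Then a uniformly random subspace of codimension $N$ meets $\mathcal K$ with probability at most $e^{-z^2/2}$.
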